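# From Known to Unknown Noise: Optimal Scale-Free Strategies in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for linear contextual bandits are tuned with an upper bound on the noise, and their guarantees deteriorate or disappear when this bound is too small. We determine what can be achieved without it, for adversarial action sets and arbitrary martingale noise. We introduce *Trimmed Layered Elimination* (TLE), whose exploration bonus is computed from trimmed residuals alone. Knowing neither the noise level $\sigma$ nor the norm of the parameter $\theta$, it has regret $\tilde O(\sigma d\sqrt T+\|\theta\|\sqrt T)$ under bounded, sub-Gaussian or sub-exponential noise. More generally, for every moment order $p\in(1,\infty]$ and $T\ge d^2$, we characterize up to logarithmic factors all achievable guarantees of the form $a\|\theta\|+b\sigma_p$, where $\sigma_p$ is the $L^p$ norm of the noise. TLE attains them for all $p$ at once. Under finite variance, the optimal regret per unit of $\|\theta\|+\sigma_2$ is $\tilde\Theta(d\sqrt T+d^{1/3}T^{2/3})$.

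## 1 Introduction

In a linear contextual bandit, a learner is shown at each round $t\le T$ a nonempty finite set $\mathcal A_t$ in the Euclidean unit ball of $\mathbb R^d$. This set has arbitrary size and may be chosen by an adversary who sees the past. The learner plays $x_t\in\mathcal A_t$ and observes
$$y_t=\langle\theta,x_t\rangle+\eta_t,\qquad \mathbb E_t[\eta_t]=0 .$$
Here $\theta\in\mathbb R^d$ is unknown, and $\mathbb E_t$ conditions on everything up to and including the choice of $x_t$. The *gap* of $x\in\mathcal A_t$ is $\max_{x'\in\mathcal A_t}\langle\theta,x'-x\rangle$, and the *regret* is
$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T\max_{x\in\mathcal A_t}\langle\theta,x-x_t\rangle\Big].$$

The law of the noise may depend on the action and on the past. For $p\in(1,\infty]$, let $\sigma_p$ be the supremum, over rounds, histories and actions, of the conditional $L^p$ norm of $\eta_t$. We say that a policy has an *$(a,b)$-guarantee of order $p$* if
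$$\mathcal R_T\le a\|\theta\|+b\,\sigma_p\quad\text{on every instance with }\sigma_p<\infty. \tag{1}$$
No bound is placed on $\|\theta\|$ or $\sigma_p$, so such a policy must work at every scale.

Throughout, $d\ge2$, $T\ge d^2$ and $L=\log_2T$. The letters $C,c$ denote positive universal constants, and $\tilde O,\tilde\Theta$ hide powers of $L$.

**Overview of existing strategies.** Given bounds on $\|\theta\|$ and on the sub-Gaussian constant, optimistic algorithms achieve the minimax rate $\tilde O(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Later work reduces this prior knowledge without removing it.

- Gales et al. (2022) dispense with the bound on $\|\theta\|$, but use the noise level.
- Zhao et al. (2023) and Jun and Kim (2024) adapt to noise that is smaller than announced, but need a valid upper bound.
- Balagopalan and Jun (2025) allow the announced level to be too small, with bounds that degrade as the error grows.
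- For $p<2$, the regret $\tilde O(dT^{1/p})$ is achievable when $p$ and a moment bound are known (Shao et al., 2018; Huang et al., 2023). For a fixed action set, Tajdini et al. (2025) improve this to $\tilde O(d^{3/2-1/p}T^{1/p})$.

The unknown-scale problem is much better understood for $K$ unrelated arms. Logarithmic regret is then impossible, although slightly larger rates are attainable (Lattimore, 2017; Ashutosh et al., 2021). The two works closest to ours also belong to this setting. Hadiji and Stoltz (2023) obtain $\sqrt T$ regret for an unknown range and prove a trade-off with instance-dependent regret. Genalti and Metelli (2026) characterize the corresponding trade-off for an unknown heavy-tail moment, addressing their open problem (Genalti and Metelli, 2025).

**Motivations.** These two solutions do not extend to changing action sets. The first runs an adversarial bandit algorithm, which competes with a fixed action. The second explores and then commits, whereas an adversary can introduce new directions, and new noise, after any initial phase. Estimating $\sigma_p$ does not help either, since an action can look noiseless and owe its mean to rewards too rare to have been seen. To our knowledge, it was open even for bounded noise whether (1) can hold with $a,b=\tilde O(d\sqrt T)$.

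**Outline.** We show that it can, and we find all achievable pairs $(a,b)$. Write
$$\frac1q=1-\frac1p,\qquad \bar p=\min(p,2),\qquad \beta=\frac1{\bar p}-\frac12,\qquad \Psi_p(N)=d\sqrt T+T\,d^{\beta}\Big(\frac dN\Big)^{1/q}.$$
Apart from the trivial guarantee $(2T,0)$, and up to logarithms, the optimal pairs are $(N,\Psi_p(N))$ for $d\le N\le T/d$. Section 2 presents the algorithm. Section 3 gives a regret decomposition, the confidence bound behind it, and the matching upper and lower bounds. Section 4 specializes them to standard noise models. All proofs are in the appendix.

## 2 Trimmed Layered Elimination

**Background.** We use the layered elimination scheme of Auer (2002) and Chu et al. (2011). As in Zhao et al. (2023), observations are rescaled to have equal leverage within a layer, and residuals determine the width. Robust one-step updates were used with known moments by Wang et al. (2025). Trimming at an empirical quantile is classical in mean estimation (see Lugosi and Mendelson, 2021). Comparing challengers with a leader through a bonus computed from observations alone appears, for $K$ arms, in Baudry et al. (2021).

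Our bonus is not a valid confidence width, and the best action may be eliminated. The algorithm instead keeps the part of the error that the data cannot reveal small, at every action it compares.

**Layers.** The inputs are $T$ and an exploration budget $N\in[d,T/d]$, with default value $\sqrt T$. Set $\kappa=70L$ and $J=\lceil\log_2(T/N)\rceil\le L$. For $j=0,\dots,J$, set
$$m_j=2^j,\qquad \tau_j=\frac1{6\kappa}\sqrt{\frac d{2^jN}} .$$
Layer $j$ stores a matrix $V_j$, an estimate $\hat\theta_j$ and a list of residuals. We write $\|x\|_V^2=x^\top Vx$.

**Challenger's bonus.** If the list of layer $j$ is $r_1,\dots,r_n$, its *trimming level* $c_j$ is twice the $m_j$-th largest of the $|r_i|$, and is $0$ if $n<m_j$. Its bonus is
$$W_j=\kappa\,\tau_j^2\rho_j,\qquad\text{where}\quad \rho_j^2=\sum_{i=1}^n\min(r_i^2,c_j^2). \tag{2}$$

> **Algorithm 1: Trimmed Layered Elimination**
>
> **Init.** For each $j$, set $V_j=T^{-2}I$ and $\hat\theta_j=0$, with an empty list.
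>
> **Round $t$.** Set $B_0=\mathcal A_t$. For $j=0,\dots,J$:
>
> 1. If some $x\in B_j$ has $\|x\|_{V_j^{-1}}>\tau_j$, play $x_t=x$ and *assign* the round to layer $j$:
>    - set $w=\tau_j/\|x_t\|_{V_j^{-1}}$ and $r=w\,(y_t-\langle\hat\theta_j,x_t\rangle)$;
>    - update $V_j\leftarrow V_j+w^2x_tx_t^\top$;
>    - if $|r|\le c_j$, update $\hat\theta_j\leftarrow\hat\theta_j+w\,r\,V_j^{-1}x_t$;
>    - append $r$ to the list, recompute $c_j$ and $W_j$, and end the round.
> 2. Otherwise choose a leader $\ell\in\arg\max_{x\in B_j}\langle\hat\theta_j,x\rangle$ and set
> $$B_{j+1}=\{x\in B_j:\langle\hat\theta_j,x\rangle+2W_j\ge\langle\hat\theta_j,\ell\rangle\}.$$
>
> If no layer ended the round, play any action of $B_{J+1}$.

TLE is deterministic and runs in time polynomial in $d$, $T$ and $\max_t|\mathcal A_t|$. Multiplying all rewards by a positive constant leaves its actions unchanged.

## 3 Regret Analysis and Technical Results

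We first bound the regret on any trajectory that satisfies two conditions, for some numbers $\varepsilon,\overline W_0,\dots,\overline W_J\ge0$.

**Condition 1 (C1) [Accuracy].** At all times, for all $j$ and all $x$ with $\|x\|_{V_j^{-1}}\le\tau_j$, we have $|\langle\hat\theta_j-\theta,x\rangle|\le W_j+\varepsilon$.

**Condition 2 (C2) [Size of the bonus].** At all times and for all $j$, we have $W_j\le\overline W_j+\varepsilon$.

Define $n_j=4dL/\tau_j^2$, so that $n_j=2^jn_0$ and $n_0=144\kappa^2LN$.

**Theorem 1 (Regret decomposition).** *Under (C1) and (C2), every action in $B_{j+1}$ has gap at most $4\overline W_j+5L\varepsilon$. The sum of the gaps of the played actions is at most*
$$2\|\theta\|\,n_0+5L\varepsilon T+8\sum_{j=0}^Jn_j\overline W_j .$$

The first term pays for the exploration of layer $0$, which ignores the rewards. The second pays for wrong eliminations. The third is the usual statistical cost.

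### 3.1 Technical tools: confidence bounds without a scale

We start with two deterministic lemmas.

**Lemma 1 (Size of a layer).** *At most $n_j$ rounds are assigned to layer $j$.*

**Lemma 2 (Trimming).** *Let $r_1,\dots,r_t$ be real numbers. Let $c_s$ be twice the $m$-th largest of $|r_1|,\dots,|r_s|$, with $c_s=0$ for $s<m$. Let $\rho_t^2=\sum_{s\le t}\min(r_s^2,c_t^2)$.*

1. *For any $u>0$, at most $m$ indices $s$ satisfy both $|r_s|>c_{s-1}$ and $|r_s|\in(u,2u]$.*
2. *If $r=\xi+e$ in $\mathbb R^t$, then $\rho_t\le3\,(m^{-\beta}\|\xi\|_{\bar p}+\|e\|_2)$.*

By the first part, few residuals of non-negligible size are discarded. The conditional probabilities of discarding them therefore have a small sum, whatever the scale of the noise. Hölder's inequality turns this into a bound on the bias, for every $p$.

Let $\xi^j\in\mathbb R^T$ have entry $w\eta_t$ if round $t$ is assigned to layer $j$ with weight $w$, and entry $0$ otherwise.

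**Proposition 1 (Confidence bound).** *Let $p\in(1,\infty]$ with $\sigma_p<\infty$. With probability at least $1-30L^2/T^2$, (C1) and (C2) hold with*
$$\varepsilon=\frac{\|\theta\|+\sigma_p}T+4\sigma_p(4dL)^\beta\Big(\frac dN\Big)^{1/q},\qquad \overline W_j=6\kappa\,\tau_j^2\,m_j^{-\beta}\|\xi^j\|_{\bar p}. \tag{3}$$

The same $\varepsilon$ serves all layers because $m_j\tau_j^2$ does not depend on $j$. Deeper layers trim more observations, but each observation has less influence.

### 3.2 Theoretical guarantees for Trimmed Layered Elimination

**Regret at every scale.** Since TLE does not use $p$, the next bound holds for all orders simultaneously.

**Theorem 2 (Regret of TLE).** *For every $N\in[d,T/d]$, every instance and every $p\in(1,\infty]$,*
$$\mathcal R_T\le CL^5\big(N\|\theta\|+\Psi_p(N)\,\sigma_p\big).$$

**Optimality.** No policy does substantially better, even if it knows $p$.

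**Theorem 3 (Lower bound).** *Let $p\in(1,\infty]$. If a possibly randomized policy has an $(a,b)$-guarantee of order $p$ with $a\le T/8$, then*
$$a\ge\frac d8\qquad\text{and}\qquad b\ge\frac c{\sqrt L}\,\Psi_p\big(\min(a,T/d)\big).$$

Given such a pair $(a,b)$, let $N$ be the point of $[d,T/d]$ closest to $a$. TLE then matches both $a$ and $b$ up to logarithmic factors.

All the hard instances have a fixed action set. Noise that depends on the past is used only for $p<2$, to obtain the term $d^{3/2-1/p}T^{1/p}$.

**Instances with a gap.** A small budget gives polylogarithmic regret, with no knowledge of the variance or of the gap.

**Theorem 4 (Gap-dependent regret).** *Assume that $\sigma_2<\infty$ and that every nonzero gap is at least $\Delta>0$. Let $\varepsilon$ be given by (3) with $p=2$. If $10L\varepsilon\le\Delta$, then*
$$\mathcal R_T\le CL^5\big(N\|\theta\|+d^2\sigma_2^2/\Delta\big).$$
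*For $N=dL^3$ and fixed $d,\theta,\sigma_2,\Delta$, the condition holds for all large $T$.*

## 4 Application to standard noise models

**Light tails.** With the default budget, TLE attains the minimax rate of the known-scale problem.

**Corollary 1.** *Suppose that $\mathbb E_t[e^{|\eta_t|/\sigma}]\le2$ for all histories and actions, with $\sigma$ unknown. Then TLE with $N=\sqrt T$ satisfies*
$$\mathcal R_T\le CL^6\big(\|\theta\|\sqrt T+\sigma d\sqrt T\big).$$

This covers bounded and sub-Gaussian noise. By Theorem 3 with $p=\infty$, any guarantee with $b=\tilde O(d\sqrt T)$ has $a\ge\sqrt T$ up to logarithms, so the first term is necessary.

**Polynomial tails.** With finitely many moments, not knowing the scale has a polynomial cost.

**Corollary 2.** *The infimum of the $r$ for which some policy satisfies $\mathcal R_T\le r\,(\|\theta\|+\sigma_p)$ on all instances is $\tilde\Theta(\min(T,r_p))$, with $r_p$ as follows.*

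| Noise | $r_p$ |
|---|---|
| bounded ($p=\infty$) | $d\sqrt T$ |
| $2<p<\infty$ | $d\sqrt T+d^{\frac{p-1}{2p-1}}\,T^{\frac p{2p-1}}$ |
| finite variance ($p=2$) | $d\sqrt T+d^{1/3}T^{2/3}$ |
| $1<p<2$ | $d^{\frac32-\frac1p}\,T^{\frac1p}+(\sqrt d\,T)^{\frac p{2p-1}}$ |

For $2\le p<\infty$, the first term dominates exactly when $T\le d^{2p}$. Up to that horizon, an unknown scale costs only logarithmic factors.

## 5 Conclusion

We characterized the regret of linear contextual bandits with unknown noise level and parameter norm, in both $d$ and $T$ and for every moment order. One algorithm attains the whole trade-off without knowing which moments exist. Our results concern expected regret and horizons $T\ge d^2$, and we did not optimize constants or logarithmic factors. Two questions remain: the dependence on the number of actions when it is small, and whether the term $d^{3/2-1/p}T^{1/p}$ persists when the noise law depends on the action alone.

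## A Proof of Theorem 1

Throughout the appendix we use $T\ge4$, $L\ge2$ and $6\kappa\tau_j\le1$.

Fix a round and a layer $j$ at which step 2 is executed. Then (C1) applies to every action of $B_j$. Let $\mu_j=\max_{x\in B_j}\langle\theta,x\rangle$, attained at $x^\star$.

If $x^\star\in B_{j+1}$, then $\mu_{j+1}=\mu_j$. Otherwise $\langle\hat\theta_j,\ell-x^\star\rangle>2W_j$, so (C1) gives $\langle\theta,\ell\rangle\ge\mu_j-2\varepsilon$. Since $\ell\in B_{j+1}$, in both cases $\mu_{j+1}\ge\mu_j-2\varepsilon$. Applying this to the earlier layers gives $\mu_0-\mu_j\le2j\varepsilon$.

For $x\in B_{j+1}$,
$$\mu_j-\langle\theta,x\rangle\le\langle\hat\theta_j,\ell-x\rangle+2W_j+2\varepsilon\le4W_j+2\varepsilon .$$
By (C2), the gap of $x$ is therefore at most $4\overline W_j+(2j+6)\varepsilon\le4\overline W_j+5L\varepsilon$.

By Lemma 1, at most $n_0$ rounds are assigned to layer $0$, and each has gap at most $2\|\theta\|$. At most $2n_j$ rounds are assigned to layer $j+1$, and they play in $B_{j+1}$. The unassigned rounds play in $B_{J+1}$, and there are at most $T\le2^JN\le n_J$ of them. Summing concludes the proof. ∎

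## B Technical results on the trimmed estimator

### B.1 Proof of Lemma 1

Each assigned round multiplies $\det V_j$ by $1+w^2\|x_t\|^2_{V_j^{-1}}=1+\tau_j^2$. Since $w\le1$, the eigenvalues of $V_j$ stay in $[T^{-2},T^{-2}+T]$. After $n$ assigned rounds,
$$n\tau_j^2\le n\log_2(1+\tau_j^2)\le d\log_2(1+T^3)\le4dL .\qquad∎$$

### B.2 Proof of Lemma 2

Once $m$ of the numbers $|r_s|$ have fallen in $(u,2u]$, the trimming level exceeds $2u$ at all later times. This proves the first part.

For the second part we may assume $t\ge m$, since otherwise $\rho_t=0$. Let $Y=m^{-\beta}\|\xi\|_{\bar p}+\|e\|_2$. The $m$-th largest $|r_s|$ is at most the mean of the $m$ largest. By Hölder's inequality, this mean is at most $m^{-1/\bar p}\|\xi\|_{\bar p}+m^{-1/2}\|e\|_2=Y/\sqrt m$. Hence $mc_t^2\le4Y^2$.

Let $S$ index the $m-1$ largest $|\xi_s|$. Outside $S$ we have $|\xi_s|\le m^{-1/\bar p}\|\xi\|_{\bar p}$, so
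$$\sum_{s\notin S}\xi_s^2\le\big(m^{-1/\bar p}\|\xi\|_{\bar p}\big)^{2-\bar p}\|\xi\|_{\bar p}^{\bar p}=m^{-2\beta}\|\xi\|_{\bar p}^2 .$$
Thus $\sum_{s\notin S}r_s^2\le Y^2$, and $\rho_t^2\le mc_t^2+Y^2\le5Y^2$. ∎

### B.3 Proof of Proposition 1

Write $\sigma=\sigma_p$ and $\nu=(\|\theta\|+\sigma)/T$. If $\nu=0$, all rewards vanish and the claim is trivial, so assume $\nu>0$.

**Notation.** Fix a layer and drop the index $j$. Subscripts now denote time: $V_t,\hat\theta_t,c_t,\rho_t$ are the values after round $t$. Let $w_t\in[0,1]$ be the weight of round $t$, with $w_t=0$ if the round is not assigned to the layer. Put
$$z_t=w_tx_t,\quad \xi_t=w_t\eta_t,\quad e_t=\langle\theta-\hat\theta_{t-1},z_t\rangle,\quad r_t=e_t+\xi_t,\quad \tilde r_t=r_t\mathbf 1\{|r_t|\le c_{t-1}\}.$$
Adding zero residuals to the list changes neither $c_t$ nor $\rho_t$. The quantities $w_t,z_t,e_t,c_{t-1}$ are determined before $\eta_t$ is drawn. The updates read
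$$V_t=V_{t-1}+z_tz_t^\top,\qquad \hat\theta_t=\hat\theta_{t-1}+\tilde r_tV_t^{-1}z_t,$$
and $\|z_t\|_{V_t^{-1}}\le\|z_t\|_{V_{t-1}^{-1}}\le\tau$. Define
$$D_t=\|\hat\theta_t-\theta\|_{V_t}^2,\qquad \Phi_t^2=\max_{0\le u\le t}\Big(D_u+\sum_{s\le u}e_s^2\Big).$$
The sequences $c_t,\rho_t,\Phi_t$ are nondecreasing, and
$$\Phi_0\le\nu,\qquad |e_t|\le\tau\Phi_{t-1},\qquad \sum_{s\le t}\tilde r_s^2\le\rho_t^2,\qquad c_t\le2\rho_t . \tag{4}$$
The last inequality holds because, if $c_t>0$, some residual has absolute value $c_t/2$.

**Step 1: a potential inequality.** We expand the square, as in the analysis of the online Newton step (Hazan et al., 2007):
$$D_s\le D_{s-1}+e_s^2-2e_s\tilde r_s+\tau^2\tilde r_s^2 .$$
Let $X_s=-e_s\tilde r_s$ and $b_s=\mathbb E_s[r_s\mathbf 1\{|r_s|>c_{s-1}\}]$. Since $\mathbb E_sr_s=e_s$, we have $\mathbb E_sX_s=-e_s^2+e_sb_s$. Summing gives, for $u\le t$,
$$D_u+\sum_{s\le u}e_s^2\le\nu^2+\tau^2\rho_t^2+2\sum_{s\le u}(X_s-\mathbb E_sX_s)+2\sum_{s\le t}|e_sb_s| . \tag{5}$$

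**Step 2: the good event.** Let
$$c_*=\nu/\sqrt T,\qquad I_s=\mathbf 1\{|r_s|>\max(c_{s-1},c_*)\},\qquad \alpha_s=\mathbb E_sI_s,$$
and let $\Gamma=\{2^k\nu^2/L:k=0,\dots,\lceil13L\rceil\}$. Consider three events.

- **(E1)** $\sum_{s\le T}|\xi_s|\le\nu T^4$.
- **(E2)** For all $t$, $\sum_{s\le t}\alpha_s\le2\sum_{s\le t}I_s+4L$.
- **(E3)** For all $u$ and all $\gamma\in\Gamma$,
$$\sum_{s\le u}(X_s-\mathbb E_sX_s)\mathbf 1\{|e_s|c_{s-1}\le\gamma\}\le\frac1{2\gamma}\sum_{s\le u}X_s^2+4\gamma L .$$

We have $\mathbb E\sum_s|\xi_s|\le\sigma T\le\nu T^2$, so by Markov's inequality (E1) fails with probability at most $T^{-2}$.

For the other two events we use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^{2L}$ with probability at most $e^{-2L}\le T^{-2}$.

For (E2), note that $\mathbb E_se^{-I_s}=1-(1-e^{-1})\alpha_s\le e^{-\alpha_s/2}$. Hence $\exp\sum_s(\alpha_s/2-I_s)$ is a supermartingale.

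For (E3), let $Y_s=X_s\mathbf 1\{|e_s|c_{s-1}\le\gamma\}/(2\gamma)$, so that $|Y_s|\le1/2$. We have $e^{y-y^2}\le1+y$ for $y\ge-1/2$ (Cesa-Bianchi et al., 2007). Hence $\exp\sum_s(Y_s-Y_s^2-\mathbb E_sY_s)$ is a supermartingale.

The three events hold together with probability at least $1-(|\Gamma|+2)/T^2\ge1-15L/T^2$. We work on their intersection from now on.

**Step 3: the induction.** Set
$$h=(4dL)^\beta\tau^{1-2/p},\qquad G=\sigma\min\{\sqrt T,\ h\,(18mL)^{1/q}\}.$$
We prove by induction on $t$ that
$$\Phi_t\le\kappa\tau\rho_t+9\nu+4G\qquad\text{and}\qquad\Phi_t\le\nu T^5 . \tag{6}$$
Both hold at $t=0$. Assume that they hold at $t-1$. By (E1) and (4), $|r_s|\le2\nu T^5$ for all $s\le t$.

*The bias term.* The interval $(c_*,2\nu T^5]$ is covered by at most $2+5.5L\le7L$ intervals of the form $(u,2u]$. Lemma 2 gives $\sum_{s\le t}I_s\le7mL$, and (E2) then gives
$$\sum_{s\le t}\alpha_s\le18mL .$$
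By the conditional Hölder inequality,
$$|b_s|\le c_*+\mathbb E_s[|r_s|I_s]\le c_*+|e_s|\alpha_s+\sigma\alpha_s^{1/q}.$$
We multiply by $|e_s|$ and sum each of the three terms over $s\le t$. Write $e=(e_1,\dots,e_t)$, so that $\|e\|_2\le\Phi_t$ and $\|e\|_\infty\le\tau\Phi_t$.

- The first sum is at most $c_*\sqrt T\,\Phi_t=\nu\Phi_t$.
- The second is at most $18mL\tau^2\Phi_t^2\le\Phi_t^2/4$, because $m\tau^2\le1/(36\kappa^2)$.
- The third is at most $\sigma\sqrt T\,\Phi_t$, and also at most $\sigma\|e\|_p(18mL)^{1/q}$.

We check that $\|e\|_p\le h\Phi_t$. For $p\ge2$, this follows from $\|e\|_p\le\|e\|_\infty^{1-2/p}\|e\|_2^{2/p}$. For $p<2$, Lemma 1 shows that $e$ has at most $4dL/\tau^2$ nonzero entries, so $\|e\|_p\le(4dL/\tau^2)^\beta\|e\|_2\le h\Phi_t$. Altogether,
$$\sum_{s\le t}|e_sb_s|\le(\nu+G)\Phi_t+\Phi_t^2/4 . \tag{7}$$

*The martingale term.* Let $A=\tau\Phi_{t-1}\rho_t$. By (4), $|e_s|c_{s-1}\le2A$ for $s\le t$, and $\sum_{s\le t}X_s^2\le A^2$. Since $\rho_t\le2\nu T^{5.5}$, we also have $2A\le4\nu^2T^{10.5}\le\max\Gamma$.

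Let $\gamma$ be the smallest element of $\Gamma$ with $\gamma\ge2A$. Then $\gamma\le4A+\nu^2/L$, and all the indicators in (E3) equal $1$ up to time $t$. Hence, for $u\le t$,
$$\sum_{s\le u}(X_s-\mathbb E_sX_s)\le A/4+16LA+4\nu^2\le17L\tau\rho_t\Phi_t+4\nu^2 . \tag{8}$$

*Closing the induction.* Insert (7) and (8) into (5), maximize over $u$ and rearrange:
$$\Phi_t^2\le(68L\tau\rho_t+4\nu+4G)\,\Phi_t+18\nu^2+2\tau^2\rho_t^2 .$$
For $y,z\ge0$, the inequality $x^2\le yx+z$ implies $x\le y+\sqrt z$. This gives the first half of (6).

For the second half, use $\kappa\tau\le1/2$, $G\le\nu T^{3/2}$ and $\rho_t\le\|\xi\|_2+\|e\|_2\le\nu T^4+\Phi_t$. The first half then yields $\Phi_t\le\nu(T^4+18+8T^{3/2})\le\nu T^5$.

**Step 4: the two conditions.** Let $H=9\nu+4G$. We have $9\tau\le1$, $\tau h=(4dL)^\beta\tau^{2/q}$ and $18mL\tau^2\le d/N$. Therefore $\tau H\le\varepsilon$.

If $\|x\|_{V_t^{-1}}\le\tau$, then (6) gives
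$$|\langle\hat\theta_t-\theta,x\rangle|\le\tau\Phi_t\le\kappa\tau^2\rho_t+\varepsilon,$$
which is (C1).

By Lemma 2, (6) and $3\kappa\tau\le1/2$,
$$\rho_t\le3m^{-\beta}\|\xi\|_{\bar p}+3\Phi_t\le3m^{-\beta}\|\xi\|_{\bar p}+\rho_t/2+3H .$$
Hence $\kappa\tau^2\rho_t\le6\kappa\tau^2m^{-\beta}\|\xi\|_{\bar p}+6\kappa\tau\cdot\tau H\le\overline W+\varepsilon$, which is (C2). A union bound over the $J+1\le2L$ layers completes the proof. ∎

## C Regret bounds of Sections 3.2 and 4

### C.1 Proof of Theorem 2

Assume $\sigma_p<\infty$. The failure event of Proposition 1 contributes at most $2\|\theta\|T\cdot30L^2/T^2$ to the regret. On its complement we apply Theorem 1. The first two terms of that bound are at most $CL^3(N\|\theta\|+\Psi_p(N)\sigma_p)$.

For the third term, recall that the assignment of a round is decided before its noise is drawn. Since weights are at most $1$, Lemma 1 gives
$$\mathbb E\|\xi^j\|_{\bar p}^{\bar p}\le\sigma_p^{\bar p}\,n_j . \tag{9}$$
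By Jensen's inequality and $1/\bar p=1/2+\beta$,
$$\mathbb E[n_j\overline W_j]\le24\kappa dL\,\sigma_p\,2^{-j\beta}(2^jn_0)^{1/2+\beta}\le CL^5\sigma_p\,d\,2^{j/2}N^{1/2+\beta}.$$
Since $2^J\le2T/N$, the sum over $j$ is at most $CL^5\sigma_p\,d\sqrt T\,N^\beta$.

It remains to check that $d\sqrt TN^\beta\le\Psi_p(N)$. For $p\ge2$ this holds because $\beta=0$. For $p<2$ we have $\beta+1/q=1/2$, so
$$d\sqrt T\,N^\beta=\sqrt{dN/T}\cdot Td^\beta(d/N)^{1/q},$$
and $dN\le T$. ∎

### C.2 Proof of Theorem 4

Work on the event of Proposition 1 with $p=2$. Suppose that an action of $B_{j+1}$ has gap $g>0$. Then $g\ge\Delta\ge10L\varepsilon$, so Theorem 1 gives $g\le4\overline W_j+g/2$. Hence $g\le g^2/\Delta\le64\overline W_j^2/\Delta$.

As in Appendix A, at most $2n_j$ rounds are charged to $B_{j+1}$. By (9), their expected cost is at most
$$C\kappa^2\tau_j^4n_j^2\,\sigma_2^2/\Delta\le CL^4d^2\sigma_2^2/\Delta .$$
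Sum over $j$, and add the cost of layer $0$ and of the failure event.

For $N=dL^3$, which lies in $[d,T/d]$ for large $T$, we have $L\varepsilon=L(\|\theta\|+\sigma_2)/T+4\sigma_2L^{-1/2}\to0$. ∎

### C.3 Proof of Corollary 1

The assumption implies $\sigma_p\le2p\sigma$ for every finite $p$. Apply Theorem 2 with $p=L\ge2$. Since $T^{1/L}=2$, we have $\Psi_L(\sqrt T)\le3d\sqrt T$. ∎

### C.4 Proof of Corollary 2

Let $N_*=(T^qd^{1+\beta q})^{1/(q+1)}\ge d$, which solves $N=Td^\beta(d/N)^{1/q}$. The entries of the table equal $N_*+\Psi_p(T/d)$ up to universal constants.

For $N=\min(N_*,T/d)$ we have $N+\Psi_p(N)\le2N_*+\Psi_p(T/d)$. Theorem 2 and the trivial bound $2T\|\theta\|$ give the upper bound.

Conversely, let $r\le T/8$ be achievable, and apply Theorem 3 with $a=b=r$. Since $\Psi_p$ is decreasing, we get both $r\ge c\Psi_p(T/d)/\sqrt L$ and $r\ge cTd^\beta(d/r)^{1/q}/\sqrt L$. The latter implies $r\ge cN_*/\sqrt L$. ∎

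## D Proof of Theorem 3

Fix a policy with an $(a,b)$-guarantee and $a\le T/8$. We use three families of instances. Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis and let $\mathcal Q=\{\pm d^{-1/2}\}^d$.

### D.1 Rewards too rare to be seen

We extend the $K$-armed argument of Hadiji and Stoltz (2023) by hiding rare rewards along a direction. Let $U$ be a finite set of unit vectors orthogonal to $\mathbf e_1$, and let $D>0$ satisfy
$$\frac1{|U|}\sum_{v\in U}|\langle v,x\rangle|^q\le\frac1D\quad\text{for all }x\in U .$$
The action set is $\{\mathbf e_1\}\cup U$.

In the *base instance*, $\theta=\mathbf e_1$ and there is no noise. The regret is the expectation of the number $S$ of plays in $U$, so $\mathbb ES\le a$. By averaging, some $v\in U$ satisfies $\mathbb E\sum_t|\langle v,x_t\rangle|^q\le a/D$ in this instance.

Fix $g>1$ and $k>0$ with $4ka\le D$, and put $\alpha(x)=\min(1,k|\langle v,x\rangle|^q)$. In the *alternative instance*, $\theta=\mathbf e_1+gv$ and the action $\mathbf e_1$ pays $1$. An action $x\in U$ pays $g\langle v,x\rangle/\alpha(x)$ with probability $\alpha(x)$, and $0$ otherwise. Its noise vanishes if $\alpha(x)\in\{0,1\}$. Otherwise the noise has $L^p$ norm at most
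$$2g|\langle v,x\rangle|\,\alpha(x)^{-1/q}=2gk^{-1/q}.$$

Couple the two runs, using the same internal randomness for the policy. They coincide until an action of $U$ pays a nonzero reward. A union bound along the base run shows that this happens with probability at most $ka/D\le1/4$. By Markov's inequality, $\mathbb P(S>T/2)\le1/4$.

With probability at least $1/2$, the alternative run therefore plays $\mathbf e_1$ at least $T/2$ times, each time with gap $g-1$. The guarantee yields
$$T(g-1)/4\le a(1+g)+b\,\sigma_p . \tag{10}$$
Dividing by $g$ and letting $g\to\infty$ gives $b\ge Tk^{1/q}/16$.

First take $U=\{\mathbf e_2,\dots,\mathbf e_d\}$ and $D=d-1$. If $a\le D/4$, we may choose $k=1$. The alternative is then noiseless, and (10) gives $a\ge T/4$, a contradiction. Hence $a>(d-1)/4\ge d/8$. Choosing $k=D/(4a)$ gives
$$b\ge c\,T(d/a)^{1/q}. \tag{11}$$

For $p<2$, take instead $U=\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$. Khintchine's inequality states that $\|\sum_i\epsilon_ix_i\|_{L^q}\le\sqrt q\,\|x\|$ for independent uniform signs $\epsilon_i$ and $q\ge2$. We may therefore take $D=((d-1)/q)^{q/2}$. With $k=D/(4a)$,
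$$b\ge c\,T\sqrt{d/q}\;a^{-1/q}. \tag{12}$$

### D.2 The statistical term

This is the usual hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24), run with bounded noise. The action set is $\mathcal Q$, and $\theta$ is uniform on $\{\pm\delta\}^d$ with $\delta=\sqrt{d/T}/(2\pi)$. The noise is i.i.d. with density $f(y)=\cos^2(\pi y/2)$ on $[-1,1]$, so $\sigma_p\le1$.

Flipping one coordinate of $\theta$ moves the mean of every action by $\pm s$, where $s=2\delta/\sqrt d$. Since $\int((\sqrt f)')^2=\pi^2/4$,
$$\int\sqrt{f(y)f(y-s)}\,dy\ge1-\frac{\pi^2s^2}8=1-\frac1{8T}.$$
Integrating round by round, the two laws of the trajectory have Hellinger affinity at least $(1-1/(8T))^T\ge7/8$. Their total variation distance is thus at most $\sqrt{1-(7/8)^2}\le1/2$.

Each coordinate of $x_t$ therefore has the wrong sign with probability at least $1/4$, and a wrong sign costs $s$. The average regret is at least $Tds/4=T\|\theta\|/2$, where $\|\theta\|=d/(2\pi\sqrt T)$. Hence
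$$b\ge(T/2-a)\|\theta\|\ge c\,d\sqrt T . \tag{13}$$

### D.3 The heavy-tailed statistical term

The action set is again $\mathcal Q$, and now $\theta\sim\mathcal N(0,I_d)$. Let $Z_1,\dots,Z_T$ be independent Bernoulli variables of mean $\alpha=d/(16T)$, with $Z_t$ drawn after $x_t$. Let $\Pi_t$ be the orthogonal projection onto the span of $\{x_s:s<t,\ Z_s=1\}$, and put $u_t=\langle\theta,(I-\Pi_t)x_t\rangle$.

Consider first an auxiliary experiment with rewards
$$y_t=\langle\Pi_t\theta,x_t\rangle+Z_tu_t/\alpha .$$
Let $\mathcal G_t$ be generated by the policy's randomness, $Z_1,\dots,Z_{t-1}$ and $\Pi_1\theta,\dots,\Pi_t\theta$. By induction, $x_t$ and $\Pi_t$ are $\mathcal G_t$-measurable, and $(I-\Pi_t)\theta$ has conditional law $\mathcal N(0,I-\Pi_t)$ given $\mathcal G_t$. Indeed, a round with $Z_t=0$ reveals nothing new about $\theta$. A round with $Z_t=1$ reveals only its coordinate along the $\mathcal G_t$-measurable direction $(I-\Pi_t)x_t$.

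It follows that $\mathbb E\|\Pi_t\theta\|^2=\mathbb E[\operatorname{rank}\Pi_t]\le d/16$, and so
$$\mathbb E\langle\theta,x_t\rangle=\mathbb E\langle\Pi_t\theta,x_t\rangle\le\sqrt d/4 .$$
Since $\mathbb E\max_{x\in\mathcal Q}\langle\theta,x\rangle=\sqrt{2d/\pi}\ge0.79\sqrt d$, the average regret of the auxiliary experiment is at least $0.54\,T\sqrt d$. Moreover, $u_t$ is conditionally a centered Gaussian of variance at most $1$. With $M=\sqrt{2\ln(200T)}$, this gives $\mathbb P(\max_t|u_t|>M)\le1/100$.

For each $\theta$, define the actual instance by the noise
$$\eta_t=u_t\,(Z_t/\alpha-1)\,\mathbf 1\{|u_t|\le M\}.$$
This noise is conditionally centered, and $\sigma_p\le2M\alpha^{-1/q}$. The actual run coincides with the auxiliary one unless $\max_t|u_t|>M$ in the latter. By the Cauchy–Schwarz inequality, that event accounts for at most $2T\sqrt d/10$ of the auxiliary regret.

Averaging the guarantee over $\theta$ gives $0.34\,T\sqrt d\le a\sqrt d+2bM\alpha^{-1/q}$. Since $a\le T/8$,
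$$b\ge\frac c{\sqrt L}\,T\sqrt d\,(d/T)^{1/q}. \tag{14}$$

### D.4 Combining the bounds

If $p\ge2$, then $1/q\ge1/2$, so $T(d^2/T)^{1/q}\le d\sqrt T$. Hence
$$\Psi_p(\min(a,T/d))\le2d\sqrt T+T(d/a)^{1/q},$$
and (11) and (13) conclude.

If $p<2$, then $\beta+1/q=1/2$, so
$$\Psi_p(\min(a,T/d))\le d\sqrt T+T\sqrt d\,a^{-1/q}+T\sqrt d\,(d/T)^{1/q}.$$
The first and last terms are covered by (13) and (14). If $q\le L$, the middle term is covered by (12). If $q>L$, then $(d/T)^{1/q}\ge1/2$, while $a\ge1/4$ gives $a^{-1/q}\le2$. The middle term is then at most four times the last. ∎
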